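# Time- versus level-triggered consensus of many single-integrator agents with impulsive resets: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-triggered control need not improve on time-triggered control at the same average triggering rate. Meister, Aurzada, Lifshits and Allgöwer showed this for single-integrator agents with independent Brownian noise on an undirected connected graph, where every event instantaneously resets all agents to consensus. With the long-term average quadratic disagreement as the cost, periodic triggering strictly outperforms local level-triggering with a common threshold once the number of agents $N$ is large. We give a short, self-contained proof of this theorem. Itô's formula shows that level-triggering can only match periodic triggering if its inter-event time is nearly deterministic, and the strong Markov property rules this out. The proof needs neither the Gaussian tail asymptotics nor the extreme value limit theorem of earlier proofs. It also gives the explicit, though conservative, sufficient condition $N\ge 10^8$ for every such graph and every threshold.

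## 1. Introduction

Time-triggered control (TTC) acts periodically, whereas event-triggered control (ETC) acts when the state meets a triggering condition. For a scalar integrator with Brownian noise and impulsive inputs, [1] showed that level-triggering yields a smaller average quadratic cost than TTC at the same average triggering rate. The works [2–4] extend this advantage to multidimensional integrators under suitable triggering rules. On the other hand, [5] showed that packet loss can remove it.

Meister, Aurzada, Lifshits and Allgöwer found that the advantage can also be lost under ideal communication. In their consensus problem, every agent compares its own displacement with a threshold, and the first agent to reach it causes a reset of the whole network. They proved that TTC is strictly better than this scheme for all sufficiently large numbers of agents $N$, first for complete graphs [6] and then for all undirected connected graphs [7, Theorem 2].

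Their proof identifies the variance of the inter-event time as the source of the loss. By removing one agent from the triggering rule, it bounds the suitably normalized cost difference from below by half this variance minus an error of order $N^{-1/2}$. The variance is then determined from sharp small-time asymptotics of a Brownian exit time, a Gumbel limit theorem, and the convergence of two moments. To our knowledge, the simplest previous proof is that of Meister and Allgöwer [8, Theorem 1], written for the corresponding non-cooperative problem. It replaces moment convergence by lower semicontinuity of the variance under weak convergence, and retains the other steps.

We keep the idea from [6,7] of studying the variance, but we do not determine the order of any moment. Our proof rests on two inequalities:

- If ETC is at least as good as TTC, its inter-event time $T$ satisfies $\mathbb V[T]\le 8\,\mathbb E[T]^2/N$.
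- The distribution function $F$ of a single agent's exit time satisfies $F(t)\ge F(2t)^2/2$.

Each takes a few lines to prove, and Chebyshev's inequality shows that they are incompatible for $N\ge10^8$. This gives [7, Theorem 2] in full, with an explicit number of agents. No result of [6–8] is assumed.

Section 2 collects notation and textbook facts, and Section 3 describes the model. Section 4 contains the proof, and Section 5 concludes.

## 2. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected connected graph on $N\ge2$ nodes, where $\mathcal E$ contains both orientations of each edge. Its Laplacian $L$ is symmetric and positive semi-definite. It satisfies $\operatorname{tr}(L)=|\mathcal E|>0$ and $L\mathbf 1=0$, where $\mathbf 1$ is the vector of ones. We write $\mathbb E[\cdot]$ for the expectation, $\mathbb V[\cdot]$ for the variance, and $\|\cdot\|$ for the Euclidean norm.

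Let $v=[v_1,\dots,v_N]^\top$ consist of independent standard Brownian motions. Besides Itô's formula, we use the following standard facts, see [9,10].

- *Invariance.* The law of $v$ is preserved by permuting coordinates, by changing the sign of a coordinate, and by the scaling $v(t)\mapsto v(4t)/2$.
- *Strong Markov property.* For an almost surely finite stopping time $\tau$, the process $v(\tau+\cdot)-v(\tau)$ has the law of $v$ and is independent of the past up to $\tau$.
- *Mean exit time.* The exit time of $v_1$ from $(-\Delta,\Delta)$ has mean $\Delta^2$.
- *Itô isometry.* Let $\tau$ be a stopping time and $H$ a continuous adapted process with $\mathbb E[\int_0^\tau\|H\|^2\,\mathrm dt]<\infty$. Then $\int_0^\tau H^\top\mathrm dv$ has mean zero and variance $\mathbb E[\int_0^\tau\|H\|^2\,\mathrm dt]$.

## 3. Problem formulation

This section recalls the model of [7].

### 3.1. Setup

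The agents are the nodes of $\mathcal G$ and evolve according to

$$\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad x_i(0)=0,\qquad i\in\{1,\dots,N\}. \tag{1}$$

With $x=[x_1,\dots,x_N]^\top$, their disagreement is measured by the cost

$$J:=\limsup_{M\to\infty}\frac1M\int_0^M\mathbb E\big[x(t)^\top Lx(t)\big]\,\mathrm dt. \tag{2}$$

### 3.2. Control input

A triggering scheme generates event times $0=t_0<t_1<t_2<\cdots$ for the whole network. Communication is free of delays. At time $t_k$, all agents are reset to a common point $c_k$ by the impulsive input

$$u_i(t)=\sum_{k\ge1}\delta(t-t_k)\big(c_k-x_i(t_k^-)\big), \tag{3}$$

where $\delta$ is the Dirac impulse and $x_i(t_k^-)$ is the state just before the reset. The points $c_k$ may be chosen in any causal way, so (3) covers the entire input class of [7, Proposition 1].

Set $c_0=0$. On $[t_k,t_{k+1})$, we have $x(t)=c_k\mathbf 1+v(t)-v(t_k)$. Since $L\mathbf 1=0$, it follows that

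$$x(t)^\top Lx(t)=\big(v(t)-v(t_k)\big)^\top L\big(v(t)-v(t_k)\big),\qquad t\in[t_k,t_{k+1}). \tag{4}$$

## 4. Main results

We begin with an inequality for a single Brownian motion. We then express the costs of the two schemes and compare them.

### 4.1. Preliminaries

Fix $\Delta>0$ and define

$$T_i:=\inf\{t>0:|v_i(t)|=\Delta\},\qquad F(t):=\mathbb P(T_1\le t).$$

The first lemma uses the classical device of concatenating first passages, cf. [9, Chapter 2].

**Lemma 1.** *For all $t>0$, we have $F(t)\ge F(2t)^2/2$.*

**Proof.** The process $w(s):=v_1(T_1+s)-v_1(T_1)$ is a standard Brownian motion independent of $(T_1,v_1(T_1))$. It visits $\{-\Delta,\Delta\}$ by time $2t$ with probability $F(2t)$. By symmetry, it visits a prescribed one of these two points by that time with probability at least $F(2t)/2$. Hence, the event

$$\{T_1\le2t\}\cap\{w(s)=v_1(T_1)\text{ for some }s\le 2t\}$$

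has probability at least $F(2t)^2/2$. On this event, $|v_1|$ reaches $2\Delta$ by time $4t$. By scaling, the latter has probability $F(t)$. □

### 4.2. Time-triggered control

Under TTC with period $h>0$, the event times are $t_k=kh$. We denote the resulting cost by $J_{\mathrm{TT}}(h)$ and recall its computation, cf. [7, Theorem 1].

**Proposition 1.** *For the agents (1) with input (3), we have $J_{\mathrm{TT}}(h)=|\mathcal E|\,h/2$.*

**Proof.** By (4), $\mathbb E[x(t)^\top Lx(t)]=\operatorname{tr}(L)(t-kh)$ on $[kh,(k+1)h)$. This periodic function has average $|\mathcal E|\,h/2$. □

### 4.3. Event-triggered control

Under ETC, the event times follow the level-triggering rule

$$t_{k+1}=\inf\{t>t_k:|x_i(t^-)-x_i(t_k)|\ge\Delta\text{ for some }i\}. \tag{5}$$

We denote the resulting cost by $J_{\mathrm{ET}}(\Delta)$. The first inter-event time is $T=T_{\mathrm{ET}}(\Delta):=\min_iT_i$, and independence gives

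$$\mathbb P(T>t)=(1-F(t))^N. \tag{6}$$

We abbreviate

$$\mu:=\mathbb E[T],\qquad K:=\mathbb E\left[\int_0^T\|v(t)\|^2\,\mathrm dt\right].$$

Since $0<T\le T_1$, we have $0<\mu\le\Delta^2$. Moreover, $\|v\|^2\le N\Delta^2$ on $[0,T]$, so $K$ is finite.

The next lemma is the usual reduction to one sampling interval, cf. [5] and [7, Lemmas 1 and 2].

**Lemma 2.** *For the agents (1) with input (3) and rule (5), we have $J_{\mathrm{ET}}(\Delta)=|\mathcal E|\,K/(N\mu)$.*

**Proof.** Let $y_k:=\int_{t_k}^{t_{k+1}}x^\top Lx\,\mathrm dt$. By (4) and (5), the integrand is non-negative and bounded by a constant. By the strong Markov property, the pairs $(t_{k+1}-t_k,y_k)$ are independent and identically distributed. The strong law of large numbers gives, almost surely,

$$\frac{t_k}{k}\to\mu,\qquad\frac1k\int_0^{t_k}x^\top Lx\,\mathrm dt\to\mathbb E[y_0].$$

Enclosing $M$ between consecutive event times shows that $M^{-1}\int_0^Mx^\top Lx\,\mathrm dt\to\mathbb E[y_0]/\mu$ almost surely. Bounded convergence then yields $J_{\mathrm{ET}}(\Delta)=\mathbb E[y_0]/\mu$.

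Now $\mathbb E[y_0]=\operatorname{tr}(LC)$ with $C:=\mathbb E[\int_0^Tvv^\top\mathrm dt]$. Sign changes and permutations of the coordinates preserve both $T$ and the law of $v$. Thus, the off-diagonal entries of $C$ vanish and its diagonal entries all equal $K/N$. This gives $\mathbb E[y_0]=|\mathcal E|\,K/N$. □

We next show that ETC can only compete with TTC if $T$ is concentrated around its mean.

**Lemma 3.** *In the setting of Lemma 2, if $J_{\mathrm{ET}}(\Delta)\le J_{\mathrm{TT}}(\mu)$, then $\mathbb V[T]\le8\mu^2/N$.*

**Proof.** Let $Y(t):=\|v(t)\|^2$ and $Z(t):=Y(t)-Nt$. Itô's formula gives

$$\mathrm dZ=2v^\top\mathrm dv,\qquad\mathrm d(Y^2)=2(N+2)Y\,\mathrm dt+4Yv^\top\mathrm dv.$$

As $v$ is bounded on $[0,T]$ and $\mu<\infty$, the Itô isometry applies to both stochastic integrals. Therefore,

$$\mathbb E[Y(T)]=N\mu,\qquad\mathbb V[Z(T)]=4K,\qquad\mathbb E[Y(T)^2]=2(N+2)K. \tag{7}$$

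By Proposition 1 and Lemma 2, the hypothesis reads $2K\le N\mu^2$. Inserting this into (7) yields

$$\mathbb V[Z(T)]\le2N\mu^2,\qquad\mathbb V[Y(T)]\le(N+2)N\mu^2-N^2\mu^2=2N\mu^2.$$

Since $NT=Y(T)-Z(T)$, we conclude that

$$N^2\,\mathbb V[T]\le2\,\mathbb V[Y(T)]+2\,\mathbb V[Z(T)]\le8N\mu^2.\qquad\square$$

**Remark 1.** The last identity in (7) also appears in the proofs of [7, Lemma 7] and [8, Proposition 3]. There, it serves to estimate the cost in simulations and does not enter the proof of the performance comparison.

We can now prove the main theorem.

**Theorem 1.** *Let $N\ge N_0:=10^8$ and $\Delta>0$. Consider $N$ agents (1) on any undirected connected graph, with cost (2) and any input of the form (3). Then, under the level-triggering rule (5),*

$$J_{\mathrm{ET}}(\Delta)>J_{\mathrm{TT}}\big(\mathbb E[T_{\mathrm{ET}}(\Delta)]\big).$$

*That is, TTC has a strictly smaller cost than this ETC scheme at the same average triggering rate.*

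**Proof.** Suppose that $J_{\mathrm{ET}}(\Delta)\le J_{\mathrm{TT}}(\mu)$. Lemma 3 and Chebyshev's inequality give

$$\mathbb P\big(|T-\mu|\ge\mu/3\big)\le\frac{72}{N}. \tag{8}$$

We distinguish two cases, using (6) and $1+y\le e^y$ in each.

If $F(4\mu/3)\le13/N$, then late events are too likely. Indeed, since $72e^{14}<8.7\cdot10^7<N$,

$$\mathbb P(T>4\mu/3)\ge\Big(1-\frac{13}{N}\Big)^N\ge e^{-13N/(N-13)}\ge e^{-14}>\frac{72}{N}.$$

If $F(4\mu/3)>13/N$, then early events are too likely. Indeed, Lemma 1 gives $F(2\mu/3)>84/N^2$, so

$$\mathbb P(T\le2\mu/3)\ge1-\Big(1-\frac{84}{N^2}\Big)^N\ge1-e^{-84/N}\ge\frac{84}{N+84}>\frac{72}{N}.$$

Both cases contradict (8). □

**Remark 2.** The crude estimate of Lemma 1 suffices because of the form of Lemma 3. The proofs in [6–8] must show that $\mathbb V[T]$ exceeds an absolute error of order $N^{-1/2}$, for $\Delta=1$. Here, the scale-free ratio $\mathbb V[T]/\mu^2$ only has to exceed $8/N$. Hence, we never need to know how $\mu$ depends on $N$.

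**Remark 3.** The matrix $L$ enters only through (4), its positive semi-definiteness, and its positive trace. If all agents are reset to the origin, (4) also holds with the identity matrix in place of $L$. The same proof, with $N$ in place of $|\mathcal E|$, therefore gives the non-cooperative result [8, Theorem 1] for maximum norm triggering in every dimension $N\ge10^8$.

## 5. Conclusion

We have given an elementary proof that, in the single-integrator consensus model of [7], TTC outperforms level-triggering with a common threshold for all $N\ge10^8$. To match TTC, the inter-event time would need a relative variance of at most $8/N$, and the minimum of $N$ independent Brownian exit times fluctuates more than that.

The constants were chosen to keep the proof short. The simulations in [7] suggest that the actual transition lies between 30 and 55 agents, and our argument does not locate it. It also does not give the asymptotic orders of the moments and costs in [7, Lemma 5 and Corollary 1], which are separate results that the comparison turns out not to need.
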